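# The Price of Misspecified Dynamics in Contextual MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning a contextual MDP when no model in the learner's class is correct. If the best model has average error $\alpha$, planning in it loses at most $2H\alpha$. We show that no learner with polynomial sample complexity comes close to this. We give an algorithm with polynomial sample complexity that assumes nothing about the true dynamics and loses $\epsilon+O(H^{3/2}\sqrt{|S|}\,\alpha)$, and we prove that the exponent $1/2$ is optimal. A loss of $\Omega(|S|^{1/3}\alpha)$ remains unavoidable when every context induces a genuine MDP and some model is exact on all but a few contexts.

**Keywords:** Reinforcement Learning, Contextual MDP, Agnostic Learning, Lower Bounds

## 1 Introduction

An episodic Markov decision process (MDP) models an agent whose actions affect both its reward and its future situation. In a contextual MDP (CMDP), each episode begins with side information, the *context*, which selects the MDP to be played. The context may be a patient's record, for example, and the MDP the course of a treatment. Contexts rarely repeat, so the learner generalizes across them using a class of models.

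Levy and Mansour (2022) proved polynomial sample complexity bounds for general classes. Their guarantee has the form $\epsilon+2\alpha H$, where $H$ is the horizon and $\alpha$ is the approximation error of the reward class. For unknown context-dependent dynamics they require *realizability*: the class must contain the true dynamics. Later work has brought the realizable problem close to its optimal rate, but has kept this assumption. The assumption is strong. It fails if every model mispredicts one patient in a thousand.

One-step problems need no such assumption. There, importance weighting competes with every policy in a finite class, and therefore with the best model. We ask what happens when there are dynamics. Let $\alpha$ now be the average error of the best dynamics model, so that planning in that model loses at most $2H\alpha$. What multiple $\kappa$ of $\alpha$ must be lost by a learner that sees only polynomially many episodes?

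**Our contributions.** We show that the answer is $\sqrt{|S|}$, where $S$ is the state space, up to powers of $H$ and arbitrarily small powers of $|S|$.

We first give an algorithm that needs no realizability (Theorem 1). The true dynamics are arbitrary and may even depend on the history, as happens when the state itself is an approximation. The mean rewards are an arbitrary function of the context, state and action. The algorithm does not know $\alpha$, and its factor does not depend on the number of actions.

We then show that no polynomial number of episodes gives a smaller exponent (Theorem 6).

Finally, we show that a polynomial factor is necessary under the mildest violation of realizability (Theorem 7). Here the environment is a CMDP, the rewards are known, and one model is exactly right outside a small set of contexts. Thus a guarantee of the form $\epsilon+\mathrm{poly}(H)\alpha$ cannot be extended from rewards to dynamics, even with two actions.

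*Table 1: the approximation factor $\kappa$ under polynomial sample complexity.*

| True dynamics | Sufficient | Necessary |
|---|---|---|
| Arbitrary | $O(H^{3/2}\lvert S\rvert^{1/2})$ | $\lvert S\rvert^{1/2-\eta}$ for every $\eta>0$, with $H=O(\log\lvert S\rvert)$ |
| CMDP, one model exact on most contexts | same | $\Omega(\lvert S\rvert^{1/3})$, with $H=O(1)$ |
| As above, with two actions | same | more than any fixed power of $H$ |

## 2 Related Work

**Contextual reinforcement learning.** Hallak et al. (2015) introduced CMDPs. After Levy and Mansour (2022), Qian et al. (2024) and Levy et al. (2026a, 2026b) obtained $\sqrt T$ regret for general classes with offline oracles. The last of these papers matches its lower bound on the cost of learning the dynamics, up to logarithms. All three assume realizability. With no model of the dynamics, $|A|^H$ episodes suffice to compete with a policy class, up to polynomial factors (Kearns et al., 1999).

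**Misspecification.** Regression-based contextual bandit algorithms multiply the approximation error by $\sqrt{|A|}$ (Foster and Rakhlin, 2020), although importance weighting avoids this. With $d$ linear features a factor of about $\sqrt d$ is unavoidable (Du et al., 2020; Lattimore et al., 2020). Those lower bounds use exponentially many states or actions. Ours apply to learners that may use any polynomial in $|S|$ and $|A|$. Amortila et al. (2024) remove the amplification caused by distribution shift when the error is *uniformly* small. Theorem 7 shows that this is impossible for errors that are small on average over contexts.

**Corrupted episodes.** Lykouris et al. (2021) and Wei et al. (2022) give regret bounds in which the amount of corruption is multiplied by a polynomial in the problem size. Our construction shows that some such factor is needed even when the corruption is chosen obliviously (Section 5).

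**Techniques.** Lemma 3 is an occupancy-measure analogue of the optimal design argument of Lattimore et al. (2020). Logarithmic barriers on occupancies were used for CMDPs by Levy et al. (2023). Testing a model with a distinguishing function follows Yatracos (1985) and Sun et al. (2019). The weight update is that of Cesa-Bianchi et al. (2007). The hard CMDPs adapt the sum-check protocol (Lund et al., 1992) and use its *unambiguity* (Reingold et al., 2016): a prover who deviates even once is rejected with high probability.

## 3 Preliminaries and Notations

**Dynamics and policies.** The state space $S$ is a disjoint union of layers $S_0=\{s_0\},S_1,\dots,S_H$, and $A$ is the action set. Both are finite. A history is $\tau_h=(s_0,a_0,\dots,s_h)$. A *dynamics* $P$ assigns a distribution $P(\cdot|\tau_h,a)$ on $S_{h+1}$ to every history and action. A *policy* assigns a distribution on $A$ to every history. Either is *Markov* if it depends on $\tau_h$ only through $s_h$.

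**Occupancy measure.** We write $q_h(s|\pi,P)$ for the probability of visiting $s\in S_h$. For Markov $P$, the vectors $q_h(\cdot|\pi,P)$ of Markov policies form a compact convex set (Puterman, 1994).

**Contexts.** Each episode starts by revealing a context $c$, drawn i.i.d. from an unknown distribution on a finite set. The episode follows a dynamics $P^c$. At steps $h=0,\dots,H-1$ the learner receives a reward $r_h\in[0,1]$ with conditional mean $r^c(s_h,a_h)$. The environment is a *CMDP* if every $P^c$ is Markov.

Let $V_c(\pi)$ be the expected return of $\pi$ in context $c$. For a context-dependent policy $\pi=(\pi_c)_c$, let $V(\pi)=\mathbb E_cV_c(\pi_c)$, and let $V^\star=\max_\pi V(\pi)$.

**Approximation error.** The learner has a finite class $\mathcal P$ of models. Each $Q\in\mathcal P$ assigns a Markov dynamics $Q^c$ to every context. With TV denoting total variation distance, define
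$$\mathrm{dist}(P,Q)=\max_\pi\ \mathbb E_{\pi,P}\sum_{h=0}^{H-1}\mathrm{TV}\big(P(\cdot|\tau_h,a_h),Q(\cdot|s_h,a_h)\big),\qquad \alpha=\min_{Q\in\mathcal P}\mathbb E_c\,\mathrm{dist}(P^c,Q^c).$$
If some model is exact outside a fraction $\gamma$ of the contexts, then $\alpha\le H\gamma$.

**Simulation identity.** Let $G$ be a function of the trajectory, and let $Q$ be Markov. Let $G_Q(\tau_u)$ be the expectation of $G$ when the episode is continued from $\tau_u$ under $\pi$ and $Q$. Telescoping $G_Q(\tau_u)$ along a trajectory of $(\pi,P)$ gives
$$\mathbb E_{\pi,P}G-\mathbb E_{\pi,Q}G=\mathbb E_{\pi,P}\sum_u\sum_{s'}\big(P(s'|\tau_u,a_u)-Q(s'|s_u,a_u)\big)\,G_Q(\tau_u,a_u,s').\tag{1}$$
Hence, if $G$ takes values in an interval of length $W$,
$$|\mathbb E_{\pi,P}G-\mathbb E_{\pi,Q}G|\le W\,\mathrm{dist}(P,Q).\tag{2}$$
In particular, planning in the best model with the true rewards loses at most $2H\alpha$.

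**Learning objective.** We seek a policy $\hat\pi$ with $V(\hat\pi)\ge V^\star-\epsilon-\kappa\alpha$, and call $\kappa$ the *approximation factor*.

In the lower bounds the learner knows the rewards and may output any policy. It has factor $\kappa$ on a family of environments if, in each of them, it meets this objective with $\epsilon=1/4$ and probability at least $1/2$. The *size* of a problem is $N=|S||A|H\log_2(2|\mathcal P|)$.

## 4 Learning Without Realizability

**Our approach.** The usual way to evaluate many policies from the same data is to reweight a visit to $s$ by a ratio of occupancies. These ratios can be as large as $|S|$, and they multiply the error of the model. We use them only where they are small. Few states have a large ratio, and each of those is measured by a policy dedicated to reaching it.

The occupancies are computed in a weighted average of the models. A model gains weight when it correctly predicts a flaw in the resulting estimates. Such a prediction is checked using the same bounded ratios, so the factor $\sqrt{|S|}$ is paid only once.

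**Probes.** Fix a Markov dynamics $\bar Q$ and a layer $h<H$. Let $R\subseteq S_h$ be the states reachable under $\bar Q$. The layer has $|S_h|+1$ Markov policies $\mu_e$, called *probes*, indexed by $e\in E_h=\{0_h\}\cup S_h$.

- The probe $\mu_{0_h}$ maximizes $\sum_{s\in R}\log q_h(s|\mu,\bar Q)$.
- For $s\in S_h$, the probe $\mu_s$ maximizes $q_h(s|\mu,\bar Q)$.

Given a Markov policy $\pi$, call $s\in R$ *heavy* if $q_h(s|\pi,\bar Q)>\sqrt{|S_h|}\,q_h(s|\mu_{0_h},\bar Q)$. Assign each heavy state $s$ to the probe $e=s$, and each other state of $R$ to $e=0_h$. Set
$$w^\pi(e,s)=\frac{q_h(s|\pi,\bar Q)}{q_h(s|\mu_e,\bar Q)}\quad\text{if $s$ is assigned to $e$},$$
and $w^\pi(e,s)=0$ otherwise. Let $E=\bigcup_{h<H}E_h$, so that $|E|\le2|S|$.

**Probing episodes.** A probing episode draws $e\in E$ uniformly. Let $h$ be the layer of $e$. The learner follows $\mu_e$ up to $s_h$, plays a uniformly random action $a_h$, and observes $r_h$ and $s_{h+1}$. The rest of the episode is ignored. For a deterministic Markov policy $\pi$, the weight of the episode is
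$$\omega^\pi=|E||A|\;\mathbb I[a_h=\pi(s_h)]\;w^\pi(e,s_h).$$

**Tests.** A *test* $\theta=(\pi,\phi)$ consists of a deterministic Markov policy and a function $\phi:S\to\{-1,0,1\}$ that vanishes on $S_0\cup S_H$. Its statistic is
$$Y_\theta=\omega^\pi\big(\phi(s_h)-\phi(s_{h+1})\big).$$
Let $L_\theta(P)$ be the mean of $Y_\theta$ when the probing episode follows dynamics $P$. The *defect* predicted by a Markov dynamics $Q$ is $\rho(Q)=\max_\theta L_\theta(Q)$.

Let $\bar Y_\theta(\tau_u)$ be the expectation of $Y_\theta$, given $e$, when the probing episode is continued from $\tau_u$ under $\bar Q$. Define
$$Z_\theta(Q)=\sum_{u=0}^{h}\sum_{s'}\big(Q(s'|s_u,a_u)-\bar Q(s'|s_u,a_u)\big)\,\bar Y_\theta(\tau_u,a_u,s').$$
The learner can compute both $Y_\theta$ and $Z_\theta(Q)$ from the episode.

**Algorithm 1 (PROBE).** The inputs are $\mathcal P$, a finite class $\Pi$ of context-dependent deterministic Markov policies, and $\epsilon,\delta\in(0,1)$. Set
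$$B=16H|S|^{3/2}|A|,\qquad \ell=\ln\frac{4|\mathcal P||\Pi|}{\delta},\qquad T=\Big\lceil\frac{100H^2B^2\ell}{\epsilon^2}\Big\rceil,\qquad \lambda=\frac{\sqrt{\ell/T}}{B}.$$
Let $p_1$ be uniform on $\mathcal P$. For $t=1,\dots,T$:

1. Observe the context $c$. Construct the probes for $\bar Q=\sum_Qp_t(Q)Q^c$.
2. For each $Q\in\mathcal P$, find a test $\theta_Q$ with $L_{\theta_Q}(Q^c)=\rho(Q^c)$.
3. Run a probing episode, and record $X_t(\pi)=\omega^{\pi_c}r_h$ for each $\pi\in\Pi$.
4. Set $p_{t+1}(Q)=p_t(Q)\big(1+\lambda g_t(Q)\big)$, where
$$g_t(Q)=Y_{\theta_Q}+\sum_{Q'}p_t(Q')\big(Z_{\theta_{Q'}}(Q^c)-Y_{\theta_{Q'}}\big).$$

Return $\hat\pi\in\arg\max_{\pi\in\Pi}\sum_tX_t(\pi)$.

**Theorem 1.** *In every environment, PROBE uses $O\big(H^4|S|^3|A|^2\epsilon^{-2}\log(4|\mathcal P||\Pi|/\delta)\big)$ episodes, and with probability at least $1-\delta$,*
$$V(\hat\pi)\ge\max_{\pi\in\Pi}V(\pi)-\epsilon-40H\sqrt{H|S|}\;\alpha .$$

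**Corollary 2.** *Let $\mathcal F$ be a finite class of context-dependent reward functions, and let $\alpha_R=\min_{f\in\mathcal F}\mathbb E_c\max_{s,a}|f^c(s,a)-r^c(s,a)|$. Let $\Pi$ consist of an optimal policy for each pair in $\mathcal P\times\mathcal F$. Then, with probability at least $1-\delta$,*
$$V^\star-V(\hat\pi)\le\epsilon+2H\alpha_R+42H\sqrt{H|S|}\;\alpha .$$

Only the error in the dynamics is amplified.

**Analysis outline.** Fix one episode, its context $c$ and the distribution $p_t$. Let $\Gamma=2\sqrt{H|S|}$ and $W_e=\max_sw^\pi(e,s)$. The first lemma says that the probes reproduce any occupancy of $\bar Q$ with small total weight.

**Lemma 3.** *For every Markov $\pi$, $h<H$ and $s\in S_h$,*
$$\sum_{e\in E_h}w^\pi(e,s)\,q_h(s|\mu_e,\bar Q)=q_h(s|\pi,\bar Q).$$
*Moreover, $W_e\le\sqrt{|S|}$ for all $e$, and $\sum_{e\in E}W_e\le\Gamma$.*

The second lemma says that the estimates are accurate if any nearly correct model predicts a small defect.

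**Lemma 4.** *For every test, $L_\theta(\bar Q)=0$. For every Markov $Q$ and deterministic Markov $\pi$,*
$$\big|\mathbb E[\omega^\pi r_h]-V_c(\pi)\big|\le H\rho(Q)+(\Gamma+H)\,\mathrm{dist}(P^c,Q).$$

The third lemma says that such a model gains weight whenever it predicts a large defect.

**Lemma 5.** *We always have $\sum_Qp_t(Q)g_t(Q)=0$ and $|g_t(Q)|\le B$. Furthermore,*
$$\mathbb E[g_t(Q)]\ge\rho(Q^c)-8\Gamma\,\mathrm{dist}(P^c,Q^c).$$

A weight cannot exceed one, so the best model predicts a small defect on average. This gives Theorem 1. The proofs are in Appendix A.

## 5 Lower Bounds

In all of our instances, a *deciding transition* from layer $H-2$ leads to one of two states, WIN and LOSE. The reward is $1$ at WIN and $0$ elsewhere. In each family, the environments share $S$, $A$, $H$ and $\mathcal P$. Implicit constants may depend on $D$ and $\eta$.

**Theorem 6.** *For every integer $D\ge1$ and $\eta\in(0,1/2)$, there are families of environments with arbitrarily large $|S|$, $H=O(\log|S|)$ and $|A|=O(1)$ on which every learner using at most $N^D$ episodes has factor $\kappa\ge|S|^{1/2-\eta}$.*

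**Theorem 7.** *Let $D\ge1$ be an integer. The following hold for families of CMDPs in which some model is exact outside a fraction $\gamma$ of the contexts. They hold even if $\alpha$ in the objective is replaced by its upper bound $H\gamma$.*

*(a) There are families with arbitrarily large $|S|$ and $H=2D+4$ on which every learner using at most $N^D$ episodes has factor $\kappa=\Omega(|S|^{1/3})$.*

*(b) There are families with arbitrarily large $H$, $|A|=2$ and $N=2^{O(\log^2H)}$ on which every learner with factor $\kappa\le H^D$ uses $2^{\Omega(H/\log H)}$ episodes.*

**Our approach.** Each model contains a secret, and a learner who knows it wins. The state is too small to store the whole secret, so a learner who does not know it sometimes wins by luck. Under realizability, these lucky wins reveal the secret. We make them so rare that a small misspecification can remove them without a trace.

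The next lemma handles the remaining step. Let $f$ be a random secret, and let $f$ designate some histories $\tau_{H-2}$ as *revealing*. A *null environment* is one that does not depend on $f$ and always ends in LOSE.

**Lemma 8.** *Suppose that, given $f$ and all earlier observations, every observation has the same law as in a null environment, except for the deciding transition after a revealing history. Suppose also that in the null environment, every policy chosen independently of $f$ produces a revealing history with probability at most $\xi$. Then any learner wins at least once in $n+1$ episodes with probability at most $(n+1)\xi$.*

**Spot checks (Theorem 6).** There is one context. The episode has $m$ stages of $L$ steps each, the actions are $\{1,\dots,L\}$, and $H=mL+2$. In each stage, one uniformly random step is recorded in the state together with its action. This is Markov: if the stage has no record yet, its $i$-th step is recorded with probability $1/(L-i+1)$.

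The secret is a sequence $f\in\{1,\dots,L\}^{mL}$. A step is a *match* if its action agrees with $f$. The model $Q_f$ moves to WIN exactly when all $m$ recorded steps are matches. For an integer $3\le\beta\le L$, the true dynamics $P_f$ also requires at least $\beta m$ matches in the whole episode. The class is $\mathcal P=\{Q_f\}_f$.

**Lemma 9.** *We have $\mathrm{dist}(P_f,Q_f)\le(e\beta/L)^m$ and $V^\star=1$. For uniform $f$, every learner using $n$ episodes has $\mathbb E\,V(\hat\pi)\le(n+1)(e/\beta)^{\beta m}$. Here $e$ is the base of the natural logarithm.*

Each layer has about $L^{2m}$ states and the error is about $L^{-m}$, which gives the exponent $1/2$.

**The line game (Theorem 7).** The dynamics $P_f$ above keeps a hidden count of matches. A CMDP cannot do so, and its state must itself separate a lucky learner from an informed one.

Let $\mathbb F$ be a field with $F$ elements. Let $\mathcal G$ be a finite set of polynomials in $\nu$ variables with $f(0)=0$. Fix directions $u_1,\dots,u_k\in\mathbb F^\nu$ and an integer $d<F$ such that $z\mapsto f(x+zu_i)$ has degree at most $d$ for all $f\in\mathcal G$, $x$ and $i$.

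The game has $k$ rounds, so $H=k+2$. A state $(x,v)\in\mathbb F^\nu\times\mathbb F$ represents the claim $f(x)=v$, and the start state is $(0,0)$. In round $i$, an action $a\in\mathbb F^d$ specifies the polynomial
$$g(z)=v+a_1z+\dots+a_dz^d.$$
The environment picks $z\in\mathbb F$ and moves to $(x+zu_i,g(z))$.

The action is *honest* if $g(z)=f(x+zu_i)$ as polynomials. Otherwise the two polynomials agree on at most $d$ points. For each $f$, round, state and action, fix a set $J\subset\mathbb F$ of exactly $d$ points. If the action is dishonest, choose $J$ to contain all the points of agreement.

For $f\in\mathcal G$ and $b\in\{0,1\}^k$, define the Markov dynamics $P_{f,b}$ as follows.

- In round $i$, the point $z$ is uniform on $\mathbb F\setminus J$ if $b_i=0$, and uniform on $J$ if $b_i=1$.
- The deciding transition leads to WIN exactly when $b=0$ and the final claim is true.

The class $\mathcal P$ consists of the context-free models $P_{f,0}$. The true CMDP has a uniform context $c\in\{1,\dots,M\}$ and dynamics $P^c=P_{f,b(c)}$, for an unknown function $b(\cdot)$.

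Under $P_{f,0}$, a false claim never becomes true again. The rare contexts with $b(c)\ne0$ supply exactly the missing transitions, so that $z$ appears uniform. The null environment draws $z$ uniformly. A history is revealing if all of its actions are honest.

**Lemma 10.** *Suppose $F\ge16kd$. Suppose that for uniform $f\in\mathcal G$, every policy independent of $f$ produces a revealing history in the null environment with probability at most $\xi$. Let $M\ge\xi^{-2}$ and $n+1\le1/(32\xi)$.*

*Then for every learner using $n$ episodes there are $f$ and $b(\cdot)$ such that $b(c)\ne0$ on at most a fraction $2kd/F$ of the contexts, and $V^\star-V(\hat\pi)>1/2$ with probability at least $2/3$.*

Theorem 7(a) takes bivariate polynomials, and Theorem 7(b) takes multilinear ones. The proofs are in Appendix B.

**Corrupted tabular MDPs.** The proof of Lemma 10 passes through a process that redraws $b$ in every episode. That process is the tabular MDP $P_{f,0}$ with each episode independently replaced by another MDP with probability at most $kd/F$. The replacements do not depend on the learner. The same lower bounds therefore hold for tabular MDPs under oblivious corruption.

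## 6 Discussion

Realizability of the dynamics can be dropped at polynomial sample cost, but the approximation error must then be multiplied by a power of $|S|$. For arbitrary dynamics the optimal exponent is $1/2$.

Two questions remain open. When the true dynamics is promised to be Markov, we only place the exponent in $[1/3,1/2]$. Also, PROBE enumerates the models, policies and tests, so our upper bound is statistical. We do not know whether an ERM oracle suffices for the same factor.

## Appendix A: Learning Without Realizability

### A.1 Analysis of one episode

**Proof of Lemma 3.** Each reachable state is assigned to exactly one probe, and its occupancy under that probe is positive. This gives the identity on $R$. Outside $R$, both sides are zero.

The occupancy vectors form a convex set, so first-order optimality of $\mu_{0_h}$ gives
$$\sum_{s\in R}\frac{q_h(s|\pi,\bar Q)}{q_h(s|\mu_{0_h},\bar Q)}\le|R|\le|S_h|.$$
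Hence at most $\sqrt{|S_h|}$ states are heavy. We have $W_s\le1$ for a heavy state $s$, by the choice of $\mu_s$, and $W_s=0$ for any other state. By the definition of heavy, $W_{0_h}\le\sqrt{|S_h|}$. By Cauchy–Schwarz,
$$\sum_eW_e\le2\sum_{h<H}\sqrt{|S_h|}\le\Gamma.\qquad∎$$

**Proof of Lemma 4.** Define
$$\hat q_h(s)=\sum_{e\in E_h}w^\pi(e,s)\,q_h(s|\mu_e,Q),\qquad \Delta_h=\hat q_h-\hat q_{h-1}Q^\pi,$$
where $Q^\pi(s,s')=Q(s'|s,\pi(s))$. The factor $|E||A|$ in $\omega^\pi$ cancels the uniform choices of $e$ and $a_h$. Since $\phi$ vanishes on $S_0\cup S_H$,
$$L_{(\pi,\phi)}(Q)=\sum_{h=0}^{H-1}\big(\langle\hat q_h,\phi\rangle-\langle\hat q_hQ^\pi,\phi\rangle\big)=\sum_{h=1}^{H-1}\langle\Delta_h,\phi\rangle .$$
For $Q=\bar Q$, Lemma 3 gives $\hat q_h=q_h(\cdot|\pi,\bar Q)$. Then every $\Delta_h$ is zero, so $L_\theta(\bar Q)=0$.

For general $Q$, choosing $\phi=\operatorname{sign}\Delta_h$ on $S_h$ shows that $\sum_h\|\Delta_h\|_1\le\rho(Q)$. Write $q_h=q_h(\cdot|\pi,Q)$. We have $\hat q_0=q_0$ and
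$$\hat q_h-q_h=\Delta_h+(\hat q_{h-1}-q_{h-1})Q^\pi .$$
A stochastic matrix does not increase the $\ell_1$ norm, so $\|\hat q_h-q_h\|_1\le\rho(Q)$ for every $h<H$.

Let $r^\pi(s)=r^c(s,\pi(s))$. Then
$$\mathbb E[\omega^\pi r_h]=\sum_{h<H}\sum_{e\in E_h}\mathbb E_{\mu_e,P^c}\big[w^\pi(e,s_h)\,r^\pi(s_h)\big].$$
We pass from this to $V_c(\pi)$ in three steps.

1. Replacing $P^c$ by $Q$ yields $\sum_h\langle\hat q_h,r^\pi\rangle$. By (2) and Lemma 3, the change is at most $\Gamma\,\mathrm{dist}(P^c,Q)$.
2. Replacing each $\hat q_h$ by $q_h$ changes the sum by at most $H\rho(Q)$.
3. By (2), $\sum_h\langle q_h,r^\pi\rangle$ is within $H\,\mathrm{dist}(P^c,Q)$ of $V_c(\pi)$. ∎

**Proof of Lemma 5.** The map $Q\mapsto Z_\theta(Q)$ is affine and vanishes at $\bar Q$. Hence $\sum_Qp_t(Q)Z_\theta(Q^c)=0$ for every $\theta$. The $Y$ terms of $g_t$ also cancel on averaging over $p_t$, so $\sum_Qp_t(Q)g_t(Q)=0$.

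Let $B_0=4|S|^{3/2}|A|$. Then $|Y_\theta|\le B_0$ and $|Z_\theta|\le2HB_0$. Therefore $|g_t|\le(2+2H)B_0\le B$.

Write $P=P^c$ and $\zeta=\mathrm{dist}(P,Q^c)$. We claim that for every test $\theta=(\pi,\phi)$,
$$|L_\theta(P)-L_\theta(Q^c)|\le4\Gamma\zeta\qquad\text{and}\qquad|L_\theta(P)-\mathbb E\,Z_\theta(Q^c)|\le4\Gamma\zeta.\tag{3}$$

For $e\in E_h$, let $\sigma_e$ follow $\mu_e$ before layer $h$, and follow $\pi$ from layer $h$ on. For any dynamics $P'$,
$$L_\theta(P')=\sum_{h<H}\sum_{e\in E_h}\mathbb E_{\sigma_e,P'}\big[w^\pi(e,s_h)(\phi(s_h)-\phi(s_{h+1}))\big].$$
The integrand lies in $[-2W_e,2W_e]$. So (2) and Lemma 3 give the first inequality in (3).

For the second, apply (1) to $P$ and $\bar Q$, conditionally on $e$. Since $L_\theta(\bar Q)=0$,
$$L_\theta(P)-\mathbb E\,Z_\theta(Q^c)=\mathbb E\sum_{u=0}^h\sum_{s'}\big(P(s'|\tau_u,a_u)-Q^c(s'|s_u,a_u)\big)\,\bar Y_\theta(\tau_u,a_u,s').$$
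For $u<h$, the value $\bar Y_\theta$ averages over the uniform action $a_h$, so its magnitude is at most $2|E|W_e$. For $u=h$, its magnitude is at most $2|E|W_e\cdot|A|\,\mathbb I[a_h=\pi(s_h)]$. In expectation, the last two factors replace the uniform action by $\pi(s_h)$. The right-hand side is therefore bounded in absolute value by
$$\sum_{e\in E}4W_e\;\mathbb E_{\sigma_e,P}\sum_u\mathrm{TV}\big(P(\cdot|\tau_u,a_u),Q^c(\cdot|s_u,a_u)\big)\le4\Gamma\zeta.$$
This proves (3).

The first inequality in (3) gives $\mathbb E\,Y_{\theta_Q}\ge\rho(Q^c)-4\Gamma\zeta$. The second gives $\mathbb E[Z_{\theta_{Q'}}(Q^c)-Y_{\theta_{Q'}}]\ge-4\Gamma\zeta$ for every $Q'$. Together they prove the lemma. ∎

### A.2 Sample complexity and suboptimality

**Proof of Theorem 1.** Since $T\ge4\ell$, we have $\lambda B\le1/2$. By Lemma 5, every $p_t$ is a probability distribution.

Let $Q_\star$ attain $\alpha$. We have $p_{T+1}(Q_\star)\le1$, and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. Hence
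$$\ln|\mathcal P|\ge\sum_t\ln\big(1+\lambda g_t(Q_\star)\big)\ge\lambda\sum_tg_t(Q_\star)-\lambda^2B^2T.$$
It follows that $\sum_tg_t(Q_\star)\le2B\sqrt{T\ell}$.

Let $\mathbb E_t$ denote expectation given the first $t-1$ episodes. We have $|g_t|\le B$ and $X_t(\pi)\in[0,B]$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$ both of the following hold:
$$\sum_t\mathbb E_tg_t(Q_\star)\le4B\sqrt{T\ell},\qquad\Big|\sum_t\big(X_t(\pi)-\mathbb E_tX_t(\pi)\big)\Big|\le B\sqrt{T\ell}\quad\text{for all }\pi\in\Pi.$$

Combine Lemmas 4 and 5, and average over the context. Since $8H\Gamma+\Gamma+H\le10H\Gamma$,
$$|\mathbb E_tX_t(\pi)-V(\pi)|\le H\,\mathbb E_tg_t(Q_\star)+10H\Gamma\alpha .$$
Therefore, for every $\pi\in\Pi$,
$$\Big|\frac1T\sum_tX_t(\pi)-V(\pi)\Big|\le5HB\sqrt{\ell/T}+10H\Gamma\alpha\le\frac\epsilon2+10H\Gamma\alpha .$$
The empirical maximizer loses at most twice this amount. ∎

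**Proof of Corollary 2.** Let $Q$ and $f$ attain $\alpha$ and $\alpha_R$. By (2), the value of any context-dependent policy in the model $(Q,f)$ is within $H\alpha+H\alpha_R$ of its true value. The optimal policy of this model thus has true value at least $V^\star-2H\alpha-2H\alpha_R$. It belongs to $\Pi$, so Theorem 1 applies. ∎

## Appendix B: Lower Bounds

We evaluate the output policy by running it in an additional episode, numbered $n+1$. Then $\mathbb E\,V(\hat\pi)$ is the probability of winning that episode.

**Proof of Lemma 8.** Couple the real and null interactions so that they agree until the first revealing history. No win occurs before that time. The null interaction is independent of $f$, so each of its episodes is revealing with probability at most $\xi$. A union bound finishes the proof. ∎

### B.1 Spot checks

**Proof of Lemma 9.** Playing $f$ always wins, so $V^\star=1$.

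The dynamics $P_f$ and $Q_f$ differ only at the deciding transition, and only when all records match but there are fewer than $\beta m$ matches in total. We bound the probability of this event under any policy.

On this event, the recorded step of stage $i$ is the $j_i$-th match of that stage, for positive integers with $\sum_ij_i\le\beta m$. There are $\binom{\beta m}{m}$ such vectors. Fix one of them, the policy's randomness, and the history before stage $i$. Until a record is made in stage $i$, the policy plays a fixed sequence of actions. At most one position of that sequence is its $j_i$-th match, and that position is recorded with probability $1/L$. Multiplying over the stages,
$$\mathrm{dist}(P_f,Q_f)\le\binom{\beta m}{m}L^{-m}\le(e\beta/L)^m .$$

For the last claim, call a history revealing if it has at least $\beta m$ matches. Let the null environment make records in the same way and always lose. An action sequence independent of $f$ is revealing with probability at most
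$$\binom{mL}{\beta m}L^{-\beta m}\le(e/\beta)^{\beta m}.$$
Now apply Lemma 8. ∎

**Proof of Theorem 6.** Set $\beta=\lceil L^\eta\rceil$. Fix $L$ large enough that $3\le\beta\le L$ and
$$(\beta/e)^\beta\ge(L^2+1)^{D+1},\qquad \frac{L}{e\beta}>(L^2+1)^{1/2-\eta}.$$
Let $m\to\infty$. We have $L^{2m}\le|S|\le(H+1)(L^2+1)^m$. Hence $H=O(\log|S|)$ and $N\le(L^2+1)^m\,\mathrm{poly}(m)$.

For $n\le N^D$, Lemma 9 gives $\mathbb E\,V(\hat\pi)\to0$. So for some $f$, we have $V(\hat\pi)<1/2$ with probability greater than $1/2$. Since $V^\star=1$, a learner with factor $\kappa$ must satisfy $\kappa\alpha>1/4$. For large $m$,
$$\kappa>\frac14\Big(\frac{L}{e\beta}\Big)^m\ge|S|^{1/2-\eta}.\qquad∎$$

### B.2 The line game

**Proof of Lemma 10.** We first show that a win requires every action to be honest. A win requires $b=0$. When $b=0$, the point $z$ avoids $J$, so a dishonest action leads to a false claim. From a false claim every action is dishonest, because $g(0)=v\ne f(x)$. The final claim is then false.

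Conversely, honest play is a Markov policy, and it wins whenever $b=0$.

Draw $f$ uniformly from $\mathcal G$. Draw all bits $b_i(c)$ independently, each equal to $1$ with probability $d/F$. Consider also the process that redraws $b$ in every episode. The two processes can be coupled to agree unless a context repeats. A repeat within $n+1$ episodes has probability at most $(n+1)^2/M\le1/32$.

In the redrawn process, $b_i$ is independent of $f$ and of everything observed or chosen before the random move of round $i$. A given point of $J$ is therefore chosen with probability
$$\frac dF\cdot\frac1d=\frac1F,$$
and a given point outside $J$ with probability
$$\Big(1-\frac dF\Big)\frac1{F-d}=\frac1F .$$
So $z$ is uniform, as in the null environment. The deciding transition leads to LOSE unless the history is revealing. Lemma 8 now gives
$$\mathbb E\,V(\hat\pi)\le\frac1{32}+(n+1)\xi\le\frac1{16}.$$

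The expected fraction of contexts with $b(c)\ne0$ is at most $kd/F$. By Markov's inequality, this fraction is at most $2kd/F$ with probability at least $1/2$. Hence some fixed pair $(f,b(\cdot))$ has this property and also has $\mathbb E\,V(\hat\pi)\le1/8$.

For that pair, $V^\star\ge1-2kd/F\ge7/8$. By Markov's inequality again, $V(\hat\pi)<3/8$ with probability at least $2/3$. ∎

Take as the family all pairs $(f,b(\cdot))$ with $b(c)\ne0$ on at most a fraction $\gamma=2kd/F$ of the contexts. Under the hypotheses of Lemma 10, a learner with factor $\kappa$ must satisfy
$$\kappa\cdot\frac{2kdH}{F}>\frac14.\tag{4}$$

**Proof of Theorem 7(a).** Let $d=2D+1$ and $k=d+1$, so that $H=2D+4$. Let $\mathcal G$ consist of the bivariate polynomials of total degree at most $d$ with zero constant term. Then $|\mathcal G|=F^{d(d+3)/2}$. Choose pairwise nonparallel directions $u_1,\dots,u_k$.

Suppose that a history is revealing for both $f$ and $f'$. Then $f-f'$ restricts to the zero polynomial on $d+1$ distinct lines. It is divisible by the equation of each line, and it has degree at most $d$, so $f=f'$. We may therefore take $\xi=F^{-d(d+3)/2}$.

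Let $F\to\infty$. We have $|S|=\Theta(F^3)$, $|A|=F^d$ and $N=O(F^{d+3}\log F)$. Since $d/2>D$, eventually $N^D+1\le1/(32\xi)$. Then (4) gives
$$\kappa>\frac{F}{8kdH}=\Omega(|S|^{1/3}).\qquad∎$$

**Proof of Theorem 7(b).** Let $\mathcal G$ be the space of multilinear polynomials in $\nu$ variables with zero constant term. Its dimension is $K=2^\nu-1$. Let the directions sweep through the $\nu$ coordinate axes $K$ times. Thus $d=1$ and $k=\nu K$.

Let $y_j$ be the point reached after sweep $j$. In the null environment, $y_1,\dots,y_K$ are independent and uniform. A revealing history states $f(y_j)$ correctly for all $j$. Given the history, this has probability at most $F^{-r}$, where $r$ is the rank of the $K$ evaluation maps on $\mathcal G$.

For each $j\le K$, some nonzero $f_0\in\mathcal G$ vanishes on $y_1,\dots,y_{j-1}$. By the Schwartz–Zippel lemma, a nonzero polynomial of degree at most $\nu$ vanishes at a uniform point with probability at most $\nu/F$. If $f_0(y_j)\ne0$, the rank increases by one. Hence
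$$\mathbb E\,F^{-r}\le\Big(\frac{\nu+1}{F}\Big)^K.$$

Take $F=2^w$ with $w=(2D+8)\nu$. For large $\nu$ we have $F\ge16k$, and we may take $\xi=2^{-wK/2}$.

To use only two actions, let the learner enter each field element one bit at a time, with the state storing the bits entered so far. The last bit triggers the random move. The proof of Lemma 10 is unchanged. Now $H=\nu Kw+2$, and each layer has at most $F^{\nu+2}$ states.

For large $\nu$ we have $2^\nu\le H\le4^\nu$, so $N=2^{O(\log^2H)}$. If $\kappa\le H^D$, then
$$\kappa\cdot\frac{2kH}{F}\le\frac{2H^{D+2}}{F}\le2^{1-4\nu}\le\frac14 .$$
This contradicts (4) unless $n+1>2^{wK/2}/32$. Finally, $wK=(H-2)/\nu=\Omega(H/\log H)$. ∎
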